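# Personalized Federated Learning with Undisclosed Supervisors: The Exact Asymptotic Minimax Risk for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a client may combine a shared model with a local supervisor whose architecture it does not disclose. We determine what this costs, and how the cost depends on the rule that combines the two outputs. Consider $n$ clients with $m$ examples each, a public class of at most $e^{\alpha nm}$ shared models, and a private class of at most $e^{\beta m}$ supervisors per client. The data are treated as public, and the rule is any rule on finite output alphabets. As $n,m\to\infty$ with $\log n=o(m)$, the minimax average excess risk converges to an explicit single-letter quantity $\Gamma(\alpha,\beta)$. This holds for cross-entropy and for classification error, and for every communication budget superlinear in $nm$ and subexponential in $m$. A protocol in which each client speaks once attains the limit.

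For cross-entropy, disclosing the supervisors gives excess risk at most $\alpha+\beta$. Without disclosure, adding bounded logits, as FedSimSup does, costs $O(\sqrt{\alpha+\beta})$, and this order is attained. A shared backbone with unrestricted private head classes can remain near chance level. Finally, for agnostic cross-entropy, among differentiable rules that let the supervisor shift the logits, only the additive ones avoid an error floor.

## 1. Introduction

Personalized federated learning (pFL) handles heterogeneous data by dividing each client's predictor into a shared part and a local part. The division usually takes one of two forms. In a *serial* structure, a shared backbone feeds a local head [3, 4]. In a *parallel* structure, two models read the input and their outputs are added [1, 2].

Liu *et al.* [1] argue for the parallel structure. In their method, FedSimSup, the local model is called a supervisor. Each client may design its own, for example from a pre-trained Transformer, and the server never handles it. They present this freedom as an advantage over serial structures and support the claim with experiments. Their theorem bounds gradient norms, so it does not compare the accuracy of the two structures.

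This raises a basic question. If nobody else knows a client's supervisor class, how well can the federation learn, and which ways of combining the two models make learning possible? We answer it for finite model classes, with no convexity assumption. Our contributions are the following.

- **An exact formula.** For every rule on finite alphabets, we determine the limiting minimax excess risk, including its constant, in the regime stated in the abstract (Theorem 1). The upper bound holds at every sample size and uses one message per client. The lower bound allows arbitrary interaction, unlimited computation and free access to all data.
- **A separation of the two structures.** For cross-entropy with bounded logits, the worst-case cost of the parallel structure has the order of the square root of the centralized bound (Theorem 3). A serial structure with unrestricted private head classes can stay near chance level however small $\alpha$ and $\beta$ are (Theorem 4). In the agnostic setting, such a floor already appears for supervisor classes of size polynomial in $n$ and the communication budget (Theorem 2).
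- **A characterization of the parallel structure.** For agnostic cross-entropy, adding any differentiable non-additive interaction to the sum of logits creates an error floor on some finite set of outputs (Theorem 5).

## 2. Related Work

*Parameter decoupling.* FedPer [3] and FedRep [4] share a backbone. Pillutla *et al.* [5] prove convergence to stationary points for general partial personalization. The closest federated work is Federated Residual Learning [2], which proposed summing a shared model and freely designed local models. For jointly convex smooth losses it proves a rate with leading term $\tilde O(\sqrt{(d+\sum_i d_i)/(nm)})$, where $d$ and $d_i$ are the parameter dimensions. Minimax analyses of pFL [6, 7] treat clients that use a common, known model family. We allow arbitrary finite classes and arbitrary rules, and our bounds match.

*Collaborative prediction.* Collina *et al.* [8] show that two parties with separate hypothesis classes can compete with a joint class under a weak-learning condition, which covers suitable additive classes. Thus the qualitative fact that sums can be learned collaboratively is known from [2, 8]. Substitutes conditions play a similar role for Bayesian agents [9]. Bedaywi *et al.* [10] construct short protocols for a known game whenever short protocols exist. Okoroafor [11] shows that separate optimization oracles cannot efficiently implement a joint oracle unless P = NP, and notes that this is not a lower bound on learning. Kane *et al.* [12] bound communication when the data are split and the class is public. To our knowledge, no earlier work gives the exact risk when the classes themselves are split.

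*Techniques.* Our protocol uses multiplicative weights and online-to-batch conversion [13], with a minimax step in each round as in [14]. The idea of making residuals uninformative to each class comes from work on multicalibration and omniprediction [15]. The lower bound combines soft covering [20, 21] with rectangle and direct-sum arguments from set disjointness and distributed estimation [16–19]. Variables that are independent of each source but depend on the pair are studied in [22].

## 3. Method

### 3.1. Problem Formulation

Logarithms are natural unless marked otherwise, $\Delta(S)$ is the set of distributions on $S$, and $N=nm$. Fix finite sets $\mathcal U$ of shared outputs, $\mathcal V$ of supervisor outputs and $\mathcal Y$ of labels, with $K=|\mathcal Y|\ge2$. A *rule* is a map $\Phi:\mathcal U\times\mathcal V\to\Delta(\mathcal Y)$. FedSimSup uses $\Phi(u,v)=\mathrm{softmax}(u+v)$.

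The loss is either cross-entropy, $\ell(p,y)=-\log p(y)$, or classification error, $\ell(p,y)=1-p(y)$. For cross-entropy, every $\Phi(u,v)$ must have full support.

An *instance* consists of:

- a finite input space $\mathcal X$;
- a shared class $\mathcal G$ of maps $\mathcal X\to\mathcal U$;
- for each client $i$, a supervisor class $\mathcal H_i$ of maps $\mathcal X\to\mathcal V$ and a distribution $D_i$ on $\mathcal X\times\mathcal Y$.

Classes are given as finite lists, with repetitions allowed. The benchmark is

$$
\mathrm{OPT}=\min_{g\in\mathcal G,\ h_i\in\mathcal H_i}\ \frac1n\sum_{i=1}^n\mathbb E_{(x,y)\sim D_i}\,\ell\big(\Phi(g(x),h_i(x)),y\big).
$$

In the *agnostic* setting the $D_i$ are arbitrary. In the *well-specified* setting, which we consider only for cross-entropy, there are $g^*\in\mathcal G$ and $h_i^*\in\mathcal H_i$ with $D_i(\cdot\mid x)=\Phi(g^*(x),h_i^*(x))$.

Client $i$ has $m$ training examples and one test example, all drawn independently from $D_i$. Everyone knows $\mathcal X$, $\mathcal G$, all training examples, all test inputs and a shared random string. Only client $i$ knows $\mathcal H_i$.

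In a *$B$-bit protocol*, clients write at most $B$ bits in total on a public board. The public information and the board determine who writes next and when to stop. Client $i$ then makes a prediction $p_i\in\Delta(\mathcal Y)$ from everything it knows. The prediction need not come from a single pair $(g,h_i)$. The *excess risk* is

$$
\frac1n\sum_i\mathbb E\,\ell(p_i,y_i^{\rm test})-\mathrm{OPT}.
$$

The server has no private input, so its messages are free.

### 3.2. The Single-Letter Quantity

Let $\mathcal P$ be the set of all laws of $(U,V,Y)$ on $\mathcal U\times\mathcal V\times\mathcal Y$ in the agnostic setting. In the well-specified setting, keep only the laws with $P(\cdot\mid u,v)=\Phi(u,v)$. In both cases $\mathcal P$ is convex and compact. Define

$$
H_\ell(P)=\min_{p\in\Delta(\mathcal Y)}\mathbb E_P\,\ell(p,Y),\qquad
\gamma(P)=H_\ell(P)-\mathbb E_P\,\ell(\Phi(U,V),Y).
$$

Thus $\gamma(P)$ is the advantage of the combined output over the best constant prediction. For $\alpha,\beta\ge0$, set

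$$
\Gamma(\alpha,\beta)=\max\Big\{\sum_q\sigma_q\gamma(P^q)\ :\ \sum_q\sigma_qI_{P^q}(U;Y)\le\alpha,\ \ \sum_q\sigma_qI_{P^q}(V;Y)\le\beta\Big\}. \tag{1}
$$

The maximum is over finite families $P^q\in\mathcal P$ with probability weights $\sigma_q$. The triples $(I(U;Y),I(V;Y),\gamma)$ form a compact subset of $\mathbb R^3$. Hence the maximum is attained, and four components suffice.

The function $\Gamma$ is concave, nondecreasing and at most $\log K$. It is also nonnegative: take $U,V$ constant, with $Y\sim\Phi(U,V)$ for cross-entropy and $Y$ uniform for classification error. By compactness, $\Gamma(\alpha,\beta)\to\Gamma(0,0)$ as $\alpha,\beta\to0$. We call $\Gamma(0,0)$ the *floor* of the rule.

### 3.3. The One-Pass Algorithm

Fix $\alpha,\beta,\varepsilon>0$ and a supergradient $(\lambda,\mu)$ of $\Gamma$ at $(\alpha,\beta)$. Monotonicity gives $\lambda,\mu\ge0$. The supergradient inequality at $(0,0)$ gives $\lambda\alpha+\mu\beta\le\log K$. Put $C_0=\Gamma(\alpha,\beta)-\lambda\alpha-\mu\beta$.

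**Lemma 1 (One-Step Response).** *Let $\pi\in\Delta(\mathcal U)$ and $\nu\in\Delta(\mathcal V)$. There are strictly positive distributions $p$ on $\mathcal Y$, $\pi'(\cdot\mid y)$ on $\operatorname{supp}\pi$, and $\nu'(\cdot\mid y)$ on $\operatorname{supp}\nu$ such that*

$$
\mathbb E_P\big[\ell(p,Y)-\ell(\Phi(U,V),Y)\big]\le C_0+\varepsilon+\mathbb E_P\Big[\lambda\log\frac{\pi'(U\mid Y)}{\pi(U)}+\mu\log\frac{\nu'(V\mid Y)}{\nu(V)}\Big] \tag{2}
$$

*for every $P\in\mathcal P$ supported on $\operatorname{supp}\pi\times\operatorname{supp}\nu\times\mathcal Y$.*

The proof is in Sec. 7.1. Fix one such triple for each $(\pi,\nu)$ and call it the *response*.

For a distribution $p$ on a finite set $S$ and an integer $R\ge1$, let $[p]_R$ be the distribution proportional to $\lfloor Rp\rfloor+1$. It takes $|S|\lceil\log_2(R+1)\rceil$ bits to describe, and

$$
[p]_R\ge\frac{p}{1+|S|/R},\qquad [p]_R\ge\frac1{R+|S|}. \tag{3}
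$$

**Algorithm 1**

```
Input: α, β, ε.   Set R = ⌈|𝒰| log K / (αε)⌉.
w ← uniform distribution on 𝒢
for each client i = 1, ..., n do
    w_i ← uniform distribution on ℋ_i
    for t = 1, ..., m do
        For every x, define π_x(u) = w{g : g(x) = u}, ν_x(v) = w_i{h : h(x) = v}
        Define f_it(x) as the prediction p in the response to (π_x, ν_x)
        Take example t, say (x, y), and the response (p, π', ν') to (π_x, ν_x)
        π̃ ← [π'(· | y)]_R, rounded on the support of π_x
        w_i(h) ← w_i(h) ν'(h(x) | y) / ν_x(h(x))    for all h
        w(g)   ← w(g) π̃(g(x)) / π_x(g(x))           for all g
    end for
    Send the m rounded vectors π̃
    Keep the predictor f_i = (f_i1 + ... + f_im) / m
end for
```

**Local Update.** The client keeps weights on its own supervisors and updates a copy of the shared weights. Both updates preserve total mass and positivity.

**Server Update.** The rounded vectors and the client's training inputs determine the new shared weights, which the next client uses. The algorithm shares training inputs, as in [2], but a client never reads another client's labels.

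## 4. Minimax Analysis

### 4.1. Assumptions

The rule, the loss and the setting are fixed as in Sec. 3.1.

**Assumption 1 (Class Sizes).** *$\log|\mathcal G|\le\alpha N$ and $\log|\mathcal H_i|\le\beta m$ for all $i$, where $\alpha,\beta>0$ are fixed.*

**Assumption 2 (Growth).** *$m\to\infty$, $n\to\infty$ and $\log n=o(m)$.*

Let $\mathcal E_{n,m}(\alpha,\beta,B)$ be the infimum, over $B$-bit protocols, of the supremum of the excess risk over instances satisfying Assumption 1.

### 4.2. Main Theorems

The proofs are in Sec. 7.

**Theorem 1 (Exact Minimax Risk).**

*(a) For all $n,m\ge1$ and $\varepsilon>0$, under Assumption 1, Algorithm 1 has excess risk at most $\Gamma(\alpha,\beta)+2\varepsilon$. Each client sends one message of at most $m|\mathcal U|\lceil\log_2(R+1)\rceil$ bits.*

*(b) Under Assumption 2, if $B\le e^{(\kappa+o(1))m}$ with $0\le\kappa<\beta$, then*

$$
\liminf\mathcal E_{n,m}(\alpha,\beta,B)\ge\Gamma(\alpha,\beta-\kappa).
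$$

*Consequently, under Assumption 2, if $B/N\to\infty$ and $\log B=o(m)$, then*

$$
\lim\mathcal E_{n,m}(\alpha,\beta,B)=\Gamma(\alpha,\beta). \tag{4}
$$

In the worst case, one pass through the clients is therefore asymptotically as good as any subexponential conversation. By (b), the floor persists for every budget up to $e^{(1-\delta)\beta m}$, for any fixed $\delta>0$. This is nearly the size of a supervisor class.

For comparison, suppose that the $\mathcal H_i$ are disclosed and the loss is cross-entropy. The Bayes mixture over $\mathcal G\times\prod_i\mathcal H_i$ has total regret at most $\log|\mathcal G|+\sum_i\log|\mathcal H_i|$ [13]. Averaging the predictors used at each client gives, for every rule,

$$
\text{excess risk}\le\frac{\log|\mathcal G|+\sum_i\log|\mathcal H_i|}{N}\le\alpha+\beta. \tag{5}
$$

The floor does not require exponentially large supervisor classes or an asymptotic regime.

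**Theorem 2 (Finite-Sample Floor).** *Consider the agnostic setting. For every $\varepsilon>0$ there is an integer $C=C(\varepsilon,K)$ such that the following holds for all $n,m,B$. Every $B$-bit protocol has excess risk at least $\Gamma(0,0)-\varepsilon$ on some instance with*

$$
|\mathcal X|=Cm,\qquad\mathcal G=\mathcal U^{\mathcal X},\qquad|\mathcal H_i|=Cn(B+n).
$$

On these instances, the bound (5) is $O(1/n+\log(n+B)/m)$.

Both lower bounds also limit training methods that access a supervisor only by fitting it and reading its outputs on the local inputs. Each such call can be simulated with $(m+1)\lceil\log_2|\mathcal V|\rceil$ bits.

## 5. Comparison of Structures

By Theorem 1, comparing structures amounts to evaluating (1). The proofs for this section are in Sec. 8.

### 5.1. Parallel Structure

**Theorem 3 (Square-Root Law).** *Use cross-entropy, in either setting. Let $\Phi(u,v)=\mathrm{softmax}(u+v)$ with finite $\mathcal U\subset[-a,a]^K$ and $\mathcal V\subset[-b,b]^K$. Then*

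$$
\Gamma(\alpha,\beta)\le a\sqrt{2\alpha}+b\sqrt{2\beta}.
$$

*If $K=2$, $a>0$, $\mathcal U=\mathcal V=\{s(a,-a):s=-1,0,1\}$ and $\alpha,\beta\le\tanh^2a$, then*

$$
\Gamma(\alpha,\beta)\ge\tanh(a)\sqrt{\max(\alpha,\beta)/6}.
$$

The parallel structure therefore has no floor. The cost of the shared class is spread over all $nm$ examples, whatever the supervisors are. Non-disclosure still has a price: the rate $\alpha+\beta$ in (5) can become its square root, even for well-specified data.

### 5.2. Serial Structure

Every instance of every rule is also a backbone–head instance with the same class sizes. The backbone is $x\mapsto(x,g(x))$, and the head is $(x,u)\mapsto\Phi(u,h_i(x))$. A serial structure with unrestricted private head classes therefore inherits the floor of every rule, including the following one.

**Theorem 4 (Chance-Level Floor).** *Let $\mathcal U=\mathcal V=\mathcal Y=\mathbb Z_K$. Let $\Phi(u,v)$ output $u+v$ with probability $1-\xi$ and a uniform label otherwise.*

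- *For cross-entropy with $\xi>0$, in either setting, $\Gamma(0,0)\ge\log K-H(\Phi(0,0))$, where $H$ is Shannon entropy. This bound tends to $\log K$ as $\xi\to0$.*
- *For classification error with $\xi=0$, $\Gamma(0,0)=1-1/K$.*

The privacy of the head classes is essential. If they are public, as with the linear heads of FedRep at finite precision, then (5) applies.

### 5.3. Uniqueness of the Parallel Structure

A supervisor could output a gate, a temperature or an input-dependent head in addition to its logits. Write this extra output as $\omega$, and the logits as $c$.

**Theorem 5 (Uniqueness).** *Use agnostic cross-entropy. Let $\Omega$ be a nonempty set, and let $z:\mathbb R^r\times\Omega\to\mathbb R^K$ be differentiable in its first argument. Consider*

$$
\Phi\big(u,(\omega,c)\big)=\mathrm{softmax}\big(z(u,\omega)+c\big),\qquad c\in\mathbb R^K.
$$

*Every restriction of $\Phi$ to finite alphabets has floor zero if and only if $z(u,\omega)=z_1(u)+z_2(\omega)$ for some $z_1,z_2$, modulo multiples of the all-ones vector.*

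The free shift $c$ is a real hypothesis. Without it there are other rules with floor zero, such as the average of two positive probability vectors, by Jensen's inequality.

## 6. Conclusion

For finite classes and alphabets, in the regime of Theorem 1, the cost of undisclosed supervisors is exactly $\Gamma(\alpha,\beta)$. This gives a precise justification for the sum of logits in FedSimSup. Under cross-entropy it learns with arbitrary bounded private supervisors, and the non-additive extensions in Theorem 5 do not.

The results concern worst-case risk averaged over clients. Algorithm 1 enumerates the classes, and we do not analyze the SGD updates or similarity weights of FedSimSup. Non-disclosure is modeled by a communication limit and is not a formal privacy guarantee. The hard supervisor classes have no short description, since a short description could simply be sent.

# Appendix

## 7. Proofs of the Main Theorems

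### 7.1. Upper Bound

**Proof of Lemma 1.** By (1) and the supergradient inequality, every $P\in\mathcal P$ satisfies

$$
\gamma(P)-\lambda I(U;Y)-\mu I(V;Y)\le C_0. \tag{6}
$$

For a strictly positive triple $\theta=(p,\pi',\nu')$, define

$$
F(\theta,P)=\mathbb E_P\Big[\ell(p,Y)-\ell(\Phi(U,V),Y)-\lambda\log\frac{\pi'(U\mid Y)}{\pi(U)}-\mu\log\frac{\nu'(V\mid Y)}{\nu(V)}\Big].
$$

This function is continuous and convex in $\theta$ on a convex set. It is linear in $P$ on the compact convex set of laws in $\mathcal P$ with the required support. Under these conditions, Sion's theorem [23] gives $\inf_\theta\sup_PF=\sup_P\inf_\theta F$.

For fixed $P$, the infimum is approached by the best constant prediction and the conditional laws $P_{U\mid Y}$ and $P_{V\mid Y}$. It equals

$$
\gamma(P)-\lambda\big(I(U;Y)+\mathrm{KL}(P_U\|\pi)\big)-\mu\big(I(V;Y)+\mathrm{KL}(P_V\|\nu)\big),
$$

which is at most $C_0$ by (6). Hence some $\theta$ has $\sup_PF\le C_0+\varepsilon$. ∎

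**Proof of Theorem 1(a).** Let $(g^*,h_1^*,\dots,h_n^*)$ attain OPT. In the well-specified setting take the true tuple, which attains OPT by Gibbs' inequality.

At step $(i,t)$, condition on the earlier examples and the current input $x$. The law of $(g^*(x),h_i^*(x),y)$ belongs to $\mathcal P$. It has the support required by Lemma 1, because all weights are positive. So (2) applies.

By (3), replacing $\pi'(\cdot\mid y)$ with $\tilde\pi$ in (2) costs at most

$$
\lambda\log(1+|\mathcal U|/R)\le\frac{|\mathcal U|\log K}{\alpha R}\le\varepsilon.
$$

After this replacement, the two logarithms in (2) are the increments of $\log w(g^*)$ and $\log w_i(h_i^*)$. These weights start at $1/|\mathcal G|$ and $1/|\mathcal H_i|$ and never exceed $1$. The predictor $f_{it}$ depends only on earlier examples. Summing over all steps therefore gives

$$
\sum_{i,t}\mathbb E\,\mathbb E_{D_i}\ell(f_{it}(x),y)-N\cdot\mathrm{OPT}\le N(C_0+2\varepsilon)+\lambda\log|\mathcal G|+\mu\sum_i\log|\mathcal H_i|.
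$$

The right side is at most $N(\Gamma(\alpha,\beta)+2\varepsilon)$. Convexity of $\ell$ transfers the bound to the averages $f_i$. ∎

### 7.2. Two Lemmas on Planted Lists

A *null list* for a law $\rho$ consists of $M$ independent draws from $\rho$. To *plant* $h$ is to overwrite a uniformly random entry with $h$. We write TV for total variation distance. All variables below take finitely many values.

**Lemma 2 (Private Lists).** *Fix a deterministic $B$-bit protocol in which player $i$ holds a list of length $M$. Let $\tau^\circ$ be its transcript on independent null lists for $\rho_1,\dots,\rho_n$. There are functions $\delta_i:\operatorname{supp}\rho_i\to[0,1]$ with*

$$
\sum_i\mathbb E_{h\sim\rho_i}\,\delta_i(h)^2\le B/M \tag{7}
$$

*and the following property. If $h_i\in\operatorname{supp}\rho_i$ is planted in list $i$ for every $i$, at independent positions, then the transcript $\tau$ satisfies*

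$$
\mathrm{TV}(\tau,\tau^\circ)\le\sum_i\delta_i(h_i). \tag{8}
$$

**Proof.** Let $\delta_i(h)$ be the distance from $\tau^\circ$ of the transcript when only list $i$ is planted, with $h$.

The inputs that produce a given transcript $t$ form a product set $S_1(t)\times\dots\times S_n(t)$. For $t$ in the support of $\tau^\circ$, let $r_i(t)$ be the ratio of the planted to the null probability of $S_i(t)$. Then

$$
\mathrm{TV}(\tau,\tau^\circ)=\mathbb E\Big(1-\prod_ir_i(\tau^\circ)\Big)_+\le\sum_i\mathbb E\big(1-r_i(\tau^\circ)\big)_+=\sum_i\delta_i(h_i).
$$

For (7), let $h^\circ_{ij}$ be entry $j$ of null list $i$. Convexity of TV gives

$$
\delta_i(h)\le\frac1M\sum_j\mathrm{TV}\big(\mathrm{law}(\tau^\circ\mid h^\circ_{ij}=h),\ \mathrm{law}(\tau^\circ)\big).
$$

Jensen's and Pinsker's inequalities give $\mathbb E\delta_i^2\le\frac1{2M}\sum_jI(h^\circ_{ij};\tau^\circ)$. The entries are independent, so $\sum_{i,j}I(h^\circ_{ij};\tau^\circ)\le H(\tau^\circ)\le B\log2$. ∎

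Write $\iota(S;T)=\log\big(P(S\mid T)/P(S)\big)$ for the information density. The next lemma is the standard soft-covering bound [20, 21].

**Lemma 3 (Public List).** *Let $(S,T)$ be jointly distributed. Obtain $\mathcal G$ by planting $S$ in an independent null list of length $M$ for the law of $S$. For every real $s$,*

$$
\mathrm{TV}(P_{\mathcal G,T},\ P_{\mathcal G}\otimes P_T)\le\Pr[\iota(S;T)>s]+\sqrt{e^s/M}.
$$

**Proof.** Let $r(g,t)=P(T=t\mid S=g)/P(T=t)$. Under the product law, the entries $g_j$ of $\mathcal G$ are independent. The joint law has density $\frac1M\sum_jr(g_j,t)$ with respect to it, and $\mathbb E_g\,r(g,t)=1$.

Split $r=r'+r''$, where $r'=r\,\mathbf 1\{r\le e^s\}$. Under the product law, $\mathbb E r'^2\le e^s$ and $\mathbb E r''=\Pr[\iota(S;T)>s]$. Bounding the variance of the average of the $r'$ terms for each $t$ gives

$$
\mathbb E\Big|\frac1M\sum_jr(g_j,T)-1\Big|\le\sqrt{e^s/M}+2\Pr[\iota(S;T)>s].
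$$

The total variation distance is half the left side. ∎

### 7.3. Proof of Theorem 1(b)

Fix a finite mixture $(\sigma_q,P^q)_{q\in\mathcal Q}$ of laws in $\mathcal P$ such that

$$
I_U:=\sum_q\sigma_qI_{P^q}(U;Y)<\alpha,\qquad I_V:=\sum_q\sigma_qI_{P^q}(V;Y)<\beta-\kappa.
$$

Since $\Gamma$ is concave, it is continuous on $(0,\infty)^2$. It is therefore enough to prove $\liminf\mathcal E_{n,m}\ge\sum_q\sigma_q\gamma(P^q)$.

Choose $A\ge1$ so that every positive entry of every $P^q$ is at least $e^{-A}$. Choose $\eta>0$ so that $\eta'=(A+2)\eta$ satisfies $I_U+\eta'<\alpha$ and $I_V+\eta'<\beta-\kappa$. All bounds $e^{-\Omega(m)}$ below are uniform over protocols. They absorb factors of $n$, because $\log n=o(m)$.

**Step 1: a random instance.** Let $L=\lfloor m\sqrt n\rfloor$, so that $m/L\to0$ and $L/N\to0$. Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_i=\{i\}\times\mathcal Q\times\{1,\dots,L\}$. Client $i$ draws an input $(i,q,l)$ with $q\sim\sigma$ and $l$ uniform.

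Independently for each $x=(i,q,l)$, draw $(g^*(x),h_i^*(x))\sim P^q_{UV}$. Give $h_i^*$ a fixed value outside $\mathcal X_i$. Labels at $x$ are drawn from $P^q(\cdot\mid g^*(x),h_i^*(x))$.

Form $\mathcal G$ by planting $g^*$ in a null list of length $\lfloor e^{\alpha N}\rfloor$ for its own law. Form $\mathcal H_i$ by planting $h_i^*$ in a null list of length $M=\lfloor e^{\beta m}\rfloor$ for its own law $\rho_i$. All null lists and positions are independent.

The instance satisfies Assumption 1, and it is well specified when the setting requires this. Moreover,

$$
\mathbb E\,\mathrm{OPT}\le\sum_q\sigma_q\,\mathbb E_{P^q}\ell(\Phi(U,V),Y). \tag{9}
$$

It remains to bound the expected test loss from below. For this we may fix the shared random string, so the protocol is deterministic.

Fix an integer $R\ge1$, and make each client append $[p_i]_R$ to the board. By (3), rounding increases either loss by at most $K/R$, and the rounded loss lies in $[0,\log(R+K)]$. The extended transcript $\tau$ has at most $B'=B+nK\lceil\log_2(R+1)\rceil$ bits. We still have $B'\le e^{(\kappa+o(1))m}$.

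**Step 2: information densities.** Let $X$ collect all $n(m+1)$ training and test inputs. Let $Z$ collect their labels, and let $Z_x$ be the tuple of labels drawn at the point $x$. Given $X$, the triples $(g^*(x),h_i^*(x),Z_x)$, for $x\in\mathcal X_i$ and $i\le n$, are independent.

Call $X$ *good* if the following hold for every client.

1. At most $\eta m$ of its inputs coincide with another of its inputs.
2. The sum of $I_{P^q}(U;Y)$ over its $m+1$ inputs is at most $m(I_U+\eta)$, and the corresponding sum for $V$ is at most $m(I_V+\eta)$.

Each input repeats an earlier one with conditional probability at most $m/L\to0$. The number of inputs counted in condition 1 is at most twice the number of such repeats. Hoeffding's inequality and a union bound show that $X$ is good with probability $1-e^{-\Omega(m)}$.

Condition on a good $X$. Each density $\iota(g^*(x);Z_x)$ is at most $A$, and it is zero if $x$ is not sampled. If $x$ is sampled exactly once, the density lies in $[-A,A]$ and has mean $I_{P^q}(U;Y)$. Points sampled more than once contribute at most $A\eta m$ per client. The same facts hold for $h_i^*$ and $V$.

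By Hoeffding's inequality, with probability $1-e^{-\Omega(m)}$ every client $k$ satisfies

$$
\sum_{x\in\mathcal X_k}\iota(g^*(x);Z_x)\le m(I_U+\eta'),\qquad
\iota(h_k^*;Z)=\sum_{x\in\mathcal X_k}\iota(h_k^*(x);Z_x)\le m(I_V+\eta'). \tag{10}
$$

**Step 3: the public class is nearly independent of the labels and any one true supervisor.** Continue to condition on a good $X$, and fix $i$. The density $\iota(g^*;(Z,h_i^*))$ is a sum over points. Each point of $\mathcal X_i$ contributes at most $A$. Every other point contributes $\iota(g^*(x);Z_x)$. On the event (10), the sum is therefore at most

$$
N(I_U+\eta')+A|\mathcal Q|L=N(I_U+\eta'+o(1)).
$$

Let $\mathcal G'$ be a copy of $\mathcal G$ that is independent of everything else. Since $I_U+\eta'<\alpha$, Lemma 3 gives, conditionally on $X$,

$$
\mathrm{TV}\big((\mathcal G,Z,h_i^*),\ (\mathcal G',Z,h_i^*)\big)\le e^{-\Omega(m)}. \tag{11}
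$$

**Step 4: the transcript does not detect the true supervisors.** Let $W=(\mathcal G,X,Z)$. For each value of $W$, the protocol is a deterministic $B'$-bit protocol on the private lists. Let $\delta_i^W$ be the functions given by Lemma 2. Let $\tau^\circ$ be the transcript obtained when all $\mathcal H_i$ are replaced by fresh null lists.

Given $W$ and $h_1^*,\dots,h_n^*$, the actual lists are independent planted lists. Hence (8) gives

$$
\mathrm{TV}\big((W,\tau),(W,\tau^\circ)\big)\le\sum_i\mathbb E\,\delta_i^W(h_i^*). \tag{12}
$$

Each summand involves only one true supervisor, so (11) applies to it. For good $X$, replacing $\mathcal G$ by $\mathcal G'$ changes its conditional expectation by at most $e^{-\Omega(m)}$.

Now fix $\mathcal G'$ and a good $X$, and put $s=m(I_V+\eta')$. On the event $\iota(h_i^*;Z)\le s$, the joint law of $(h_i^*,Z)$ is at most $e^s$ times the product of its marginals. The Cauchy–Schwarz inequality, (7) and (10) give

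$$
\begin{aligned}
\mathbb E\,\delta_i^{(\mathcal G',X,Z)}(h_i^*)
&\le\Pr[\iota(h_i^*;Z)>s]+\Big(e^s\,\mathbb E_Z\,\mathbb E_{h\sim\rho_i}\,\delta_i^{(\mathcal G',X,Z)}(h)^2\Big)^{1/2}\\
&\le e^{-\Omega(m)}+\sqrt{e^sB'/M}.
\end{aligned}
$$

The last term is $e^{-\Omega(m)}$, because $I_V+\eta'+\kappa<\beta$. Including the inputs $X$ that are not good and summing over $i$, we find that (12) is $e^{-\Omega(m)}$.

**Step 5: prediction from independent classes.** Let $\tau'$ be the transcript computed from $\mathcal G'$ and the fresh null lists. By Step 4, and by (11) with $h_i^*$ dropped,

$$
\mathrm{TV}\big((X,Z,\tau),(X,Z,\tau')\big)\le e^{-\Omega(m)}.
$$

The transcript $\tau'$ depends only on $X$, the training labels and independent randomness. With probability at least $1-m/L$, client $i$'s test input $(i,q,l)$ is not a training input. Given such an $X$, its label has law $P^q_Y$ and is independent of $\tau'$. The expected loss of any prediction read from $\tau'$ is then at least $H_\ell(P^q)$.

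Since $H_\ell\le\log K$ and losses are nonnegative, the original protocol satisfies

$$
\frac1n\sum_i\mathbb E\,\ell(p_i,y_i^{\rm test})\ge\sum_q\sigma_qH_\ell(P^q)-\frac mL\log K-\frac KR-e^{-\Omega(m)}\log(R+K).
$$

Subtract (9), take the limit, and then let $R\to\infty$. This proves (b).

For (4), apply (b) with $\kappa=0$. For the matching upper bound, $B/N\to\infty$ makes the protocol in (a) admissible for every fixed $\varepsilon$ and all large $m$. ∎

### 7.4. Proof of Theorem 2

At $(\alpha,\beta)=(0,0)$, every component of positive weight in (1) has both mutual informations zero. So a single law $P$ attains $\Gamma(0,0)$, and under $P$ the label is independent of $U$ and independent of $V$.

Take $\mathcal X=\{1,\dots,L\}$ and $\mathcal G=\mathcal U^{\mathcal X}$. Draw the values $g^*(x)\sim P_U$ independently. Given $g^*$, draw $(h_i^*(x),y_i(x))\sim P(\cdot\mid U=g^*(x))$ independently over $i$ and $x$. Let $D_i$ have a uniform input $x$ with label $y_i(x)$. Form $\mathcal H_i$ by planting $h_i^*$ in a null list of length $M$ for $P_V^{\otimes L}$. Then $\mathbb E\,\mathrm{OPT}\le\mathbb E_P\,\ell(\Phi(U,V),Y)$.

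Because $Y$ is independent of $U$, the labels $y_i(x)$ are independent with law $P_Y$. For the same reason, the other clients' labels are independent of $(g^*,h_i^*,y_i)$. Because $Y$ is independent of $V$, the function $h_i^*$ is also independent of $y_i$. Hence each $h_i^*$ is independent of $W=(X,Z)$.

Fix the shared random string, and round and append the predictions as in Step 1. Inequality (12) still holds. By (7) and Cauchy–Schwarz, its right side is at most $\sqrt{nB'/M}$. Arguing as in Step 5, the expected excess risk is at least

$$
\Gamma(0,0)-\frac mL\log K-\frac KR-\log(R+K)\sqrt{\frac{nB'}M}.
$$

Choose $R=\lceil3K/\varepsilon\rceil$, $L=Cm$ and $M=Cn(B+n)$. For large enough $C=C(\varepsilon,K)$, each subtracted term is at most $\varepsilon/3$. Some instance has excess risk at least the average. ∎

## 8. Proofs for the Comparison of Structures

### 8.1. Proof of Theorem 3

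**Upper bound.** Fix $P\in\mathcal P$, put $p=P_Y$, and let $e_y$ be the $y$-th unit vector. Gibbs' inequality gives $\log\sum_ye^{\zeta_y}\ge\langle p,\zeta\rangle+H(p)$ for all $\zeta\in\mathbb R^K$. Applying it to $\zeta=U+V$ gives

$$
\gamma(P)\le\mathbb E\langle e_Y-p,\ U+V\rangle.
$$

By Pinsker's and Jensen's inequalities,

$$
\mathbb E\langle e_Y-p,U\rangle=\mathbb E\langle P_{Y\mid U}-p,U\rangle\le a\,\mathbb E\|P_{Y\mid U}-p\|_1\le a\sqrt{2I(U;Y)}.
$$

The same argument applies to $V$, with $b$ in place of $a$. Concavity of the square root extends the bound to mixtures.

**Lower bound.** Identify each output with its coefficient $s\in\{-1,0,1\}$, and the labels with $\pm1$. Put $\theta=\tanh a$. For $t\in[0,1]$, give mass $(1-t)/3$ to each pair $(s,-s)$ and mass $t/2$ to each pair $(\pm1,0)$. Draw $Y\sim\Phi(U,V)$, so that $\mathbb E[Y\mid U,V]=\tanh(a(U+V))$. This law lies in $\mathcal P$ in both settings.

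The label is uniform given each value of $V$, so $I(V;Y)=0$. It is also uniform given $U=0$. Moreover, $\Pr[U=\pm1]\ge1/3$ for each sign, and $\mathbb E[Y\mathbf 1\{U=\pm1\}]=\pm t\theta/2$. Bounding KL divergence by $\chi^2$ divergence gives

$$
I(U;Y)\le\mathbb E\big[\mathbb E[Y\mid U]^2\big]\le\tfrac32t^2\theta^2.
$$

Pinsker's inequality gives

$$
\gamma(P)=t\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\theta}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\ge t\theta^2/2.
$$

Take $t=\sqrt{2\alpha/3}/\theta$, which is at most $1$. Then $\Gamma(\alpha,0)\ge\theta\sqrt{\alpha/6}$. Exchanging $U$ and $V$ gives $\Gamma(0,\beta)\ge\theta\sqrt{\beta/6}$, and monotonicity finishes the proof. ∎

### 8.2. Proof of Theorem 4

Let $U$ and $V$ be independent and uniform, and let $Y\sim\Phi(U,V)$. Then $Y$ is uniform, independent of $U$, and independent of $V$. For cross-entropy, $\gamma=\log K-H(\Phi(0,0))$. For classification error with $\xi=0$, we have $\gamma=1-1/K$. This is the largest possible value, because $H_\ell\le1-1/K$. ∎

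### 8.3. Proof of Theorem 5

Subtracting a multiple of the all-ones vector does not change the softmax. We may therefore assume that the coordinates of $z$ sum to zero.

If $z$ is additive, the logits are the sum of a function of $U$ and a function of $V$. Both functions are bounded on finite alphabets, so the upper bound argument in Sec. 8.1 gives $\Gamma(0,0)=0$.

Suppose that $z$ is not additive. Then $z(\cdot,\omega_+)-z(\cdot,\omega_-)$ is nonconstant for some $\omega_+,\omega_-$. Its derivative is nonzero at some point $u_0$ in some direction $e$. Let $d_\pm$ be the derivative of $z(\cdot,\omega_\pm)$ at $u_0$ in direction $e$, and put $d=d_+-d_-\ne0$. The coordinates of each of these vectors sum to zero.

Let $S$ and $T$ be independent uniform signs. Fix $\delta>0$ with $\delta\|d\|_\infty<1/K$. For $t>0$, define

$$
U=u_0+tSe,\qquad V=\big(\omega_T,\,-z(u_0,\omega_T)\big),\qquad\Pr[Y=y\mid S,T]=\frac1K+\delta\,ST\,d(y).
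$$

Then $Y$ is uniform, independent of $U$, and independent of $V$.

As $t\to0$, the logit vector is $\zeta=tSd_T+o(t)$, and its coordinates sum to zero. The loss is therefore $\log K-\zeta(Y)+O(t^2)$. It follows that

$$
\gamma=t\,\mathbb E[S\,d_T(Y)]+o(t)=t\delta\,\mathbb E\big[T\langle d,d_T\rangle\big]+o(t)=\frac{t\delta}2\|d\|_2^2+o(t).
$$

This is positive for small $t$. The restriction of $\Phi$ to these two values of $U$ and two values of $V$ has $\Gamma(0,0)>0$. ∎
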